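# IDENTIFICATION OF LOCAL AVERAGE TREATMENT EFFECTS UNDER MONOTONICITY: A PROOF BY ADJUSTED RESPONSES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

THE USUAL INTERPRETATION of an instrumental variables estimate under heterogeneous treatment effects rests on Theorem 1 of Imbens and Angrist (1994). Suppose that an instrument is independent of potential responses and potential treatment status, and that it moves a binary treatment in the same direction for everyone. Take two of its values with different treatment rates and finite mean responses. The theorem says that the data identify the average effect among the individuals who switch treatment between those values, the local average treatment effect (LATE).

The proofs known to me all pass through the proportion of switchers. They show that the difference in mean responses is the LATE times this proportion, show that the difference in treatment rates is the proportion itself, and divide. Imbens and Angrist (1994), Angrist, Imbens, and Rubin (1996), and Angrist and Pischke (2009, Theorem 4.4.1) obtain the first equality by factoring the effect of the instrument on each individual. The most compact version of this argument that I know is in Goff (2022, footnote 9). Other accounts sum over compliance types (e.g., Ding (2023, Chapter 21)).

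This note proves the theorem, under its original hypotheses, with one comparison of means in place of these two calculations. Subtract a constant from the response of everyone who is treated. An individual who does not switch has the same adjusted response at both values of the instrument. The switchers have the same average adjusted response exactly when the constant is their average effect. No factorization is used, and the proportion of switchers is never evaluated.

The adjustment is an old device. It underlies the test of Anderson and Rubin (1949), the g-estimation of Robins (1994), and the randomization inference of Imbens and Rosenbaum (2005). The closest uses are those of Clarke, Palmer, and Windmeijer (2015), Kang, Peck, and Keele (2018), and Ren (2021), who allow heterogeneous effects but appeal to the LATE theorem to interpret the constant. The cancellation of those who do not switch is Imbens and Angrist's observation. The contribution here is only to use the adjustment as the proof. Since the earlier proofs take a few lines, the saving is small; Section 2 states exactly what it is.

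## 2. IDENTIFICATION OF CAUSAL EFFECTS

An individual drawn from the population has real-valued potential responses $Y(0)$ without treatment and $Y(1)$ with it. For each $v$ in the support $\mathcal Z$ of the instrument $Z$, let $D(v)\in\{0,1\}$ be the treatment status that the individual would have at $Z=v$. The observed variables are $Z$, $D=D(Z)$, and $Y=Y(D)$. Write $P(v)=E[D\mid Z=v]$. The two conditions below are those of Imbens and Angrist.

CONDITION 1 (Existence of Instruments): *(i) For each $v\in\mathcal Z$, the vector $(Y(0),Y(1),D(v))$ is independent of $Z$. (ii) The function $P$ is not constant.*

Conditioning on $Z=v$ is understood as in the original proof: it sets $Z$ equal to $v$, and leaves the distribution of the vector in part (i) unchanged. This is automatic when $\Pr(Z=v)>0$. At a point of probability zero it is the convention that gives the pointwise statement its meaning.

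CONDITION 2 (Monotonicity): *For each pair $z,w\in\mathcal Z$, one of the inequalities $D(z)\ge D(w)$ and $D(z)\le D(w)$ holds throughout the population.*

The main result is stated together with the equation that identifies the effect.

THEOREM 1 (Imbens and Angrist): *Assume Conditions 1 and 2. Let $z,w\in\mathcal Z$ be such that $E[Y\mid Z=z]$ and $E[Y\mid Z=w]$ are finite and $P(z)\ne P(w)$. Then*

$$\alpha_{z,w}=E[\,Y(1)-Y(0)\mid D(z)\ne D(w)\,]$$

*is the unique real number $a$ for which*

$$E[\,Y-aD\mid Z=z\,]=E[\,Y-aD\mid Z=w\,].\tag{1}$$

*In particular, it is identified from the joint distribution of $(Y,D,Z)$.*

PROOF: Given $Z=v$, the variable $Y-aD$ equals $R(v)=Y(D(v))-aD(v)$, which is independent of $Z$ by Condition 1. So (1) says that $E[R(z)]=E[R(w)]$. By Condition 2, label the two values so that $D(z)\ge D(w)$, and let $C=\{D(z)\ne D(w)\}$. Then

$$R(z)=R(w)\ \text{ outside } C,\qquad\qquad R(z)=Y(1)-a,\quad R(w)=Y(0)\ \text{ on } C.$$

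Hence (1) holds if and only if $Y(1)-a$ and $Y(0)$ have the same mean given $C$, that is, if and only if $a=\alpha_{z,w}$. These conditional means exist and are finite, because $R(z)$ and $R(w)$ are integrable by hypothesis and $P(z)\ne P(w)$ rules out $\Pr(C)=0$. *Q.E.D.*

Solving (1) gives the familiar ratio,

$$\alpha_{z,w}=\frac{E[Y\mid Z=z]-E[Y\mid Z=w]}{P(z)-P(w)}.\tag{2}$$

For comparison, the standard short proof, with the same labeling, establishes

$$Y(D(z))-Y(D(w))=\big(D(z)-D(w)\big)\big(Y(1)-Y(0)\big),\tag{3}$$

$$E[Y\mid Z=z]-E[Y\mid Z=w]=\alpha_{z,w}\Pr(C),\tag{4}$$

$$P(z)-P(w)=\Pr(C),\tag{5}$$

and then eliminates $\Pr(C)$. The proof by compliance types replaces (3) with a sum over types, and retains (4) and (5). The proof above shares with both the use of independence and the cancellation outside $C$, but it dispenses with (3), (4), and (5). Example 2 below shows that it continues to work in a setting where (4) and (5) are false.

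## 3. INSTRUMENTAL VARIABLES ESTIMATION

With a binary instrument, equation (1) is the usual moment condition $\operatorname{Cov}(Y-aD,Z)=0$. The proof of Theorem 1 therefore shows directly that the LATE is the instrumental variables estimand. When $Z$ takes more than two values, one uses a scalar function $g(Z)$ as the instrument, subject to the following restriction.

CONDITION 3: *The function $g:\mathcal Z\to\mathbb R$ satisfies: (i) either $g(z)\le g(w)$ whenever $P(z)<P(w)$, or $g(z)\ge g(w)$ whenever $P(z)<P(w)$; (ii) $\operatorname{Cov}(D,g(Z))\ne0$.*

This is implied by the corresponding condition of Imbens and Angrist. Their second theorem is included to show that it, too, needs none of (3)–(5) as a separate step.

THEOREM 2 (Imbens and Angrist): *Assume Conditions 1, 2, and 3, and $E|Y|<\infty$. Let $Z$ take the values $z_0,\dots,z_K$ with positive probabilities $\pi_0,\dots,\pi_K$, where $P(z_0)\le\dots\le P(z_K)$. For $k=1,\dots,K$, put*

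$$p_k=P(z_k)-P(z_{k-1}),\qquad c_k=\sum_{l=k}^K\pi_l\big(g(z_l)-E[g(Z)]\big).$$

*Then*

$$\frac{\operatorname{Cov}(Y,g(Z))}{\operatorname{Cov}(D,g(Z))}=\sum_{k:\,p_k>0}\lambda_k\,\alpha_{z_k,z_{k-1}},\qquad \lambda_k=\frac{p_kc_k}{\sum_{m=1}^Kp_mc_m},$$

*where $\lambda_k\ge0$ and $\sum_k\lambda_k=1$.*

PROOF: See Appendix.

That deduction is Imbens and Angrist's summation by parts, and no novelty is claimed for it; Yitzhaki (1996) has the analogous weights for least squares. Their third theorem, on the limiting distribution of the estimator, is logically separate from identification and is not treated here.

## 4. EXAMPLES

The first two examples relate the proof to other identifying assumptions. In both, Condition 1 holds, the two mean responses are finite, and $P(z)\neq P(w)$. The third illustrates how little integrability is used.

EXAMPLE 1 (Constant Effect): Suppose that $Y(1)-Y(0)=\alpha$ for everyone. With $a=\alpha$, both $R(z)$ and $R(w)$ equal $Y(0)$, so $\alpha$ solves (1). This is the classical argument for instrumental variables. The proof of Theorem 1 is the same argument, with the equality of $Y(1)-a$ and $Y(0)$ required only on average, and only among the switchers.

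EXAMPLE 2 (Switching in Both Directions): Drop Condition 2. Suppose that $C_+=\{D(z)>D(w)\}$ and $C_-=\{D(z)<D(w)\}$ both have positive probability and have the same average effect $\alpha\ne0$. On each of these events, $R(z)$ and $R(w)$ are $Y(1)-a$ and $Y(0)$ in a fixed order. The comparison in the proof, made on each event, shows that $\alpha$ solves (1) and so equals the ratio in (2). This conclusion was noted by Angrist, Imbens, and Rubin (1996). Here $P(z)-P(w)=\Pr(C_+)-\Pr(C_-)$ differs from $\Pr(C)$, so (4) and (5) both fail.

EXAMPLE 3 (Potential Responses without Means): Let $Z$ be a fair coin with values 0 and 1, independent of all individual characteristics. Divide the population into three equally likely groups, and let $X$ be a Cauchy variable independent of the group. The first group is never treated and has $(Y(0),Y(1))=(0,X)$. The second is always treated and has $(Y(0),Y(1))=(X,0)$. The third has $D(v)=v$ and $(Y(0),Y(1))=(0,1)$. None of $Y(0)$, $Y(1)$, and $Y(1)-Y(0)$ has a mean, yet Theorem 1 applies. The adjusted response $Y-D$ has mean $-1/3$ at both values of $Z$, which identifies $\alpha_{1,0}=1$.

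## APPENDIX

PROOF OF THEOREM 2: Replacing $g$ by $-g$ changes neither the ratio nor the weights, so assume the first alternative in Condition 3(i). Let $T_k$ be the indicator of $Z\in\{z_k,\dots,z_K\}$, so that $c_k=\operatorname{Cov}(T_k,g(Z))$. For an integrable variable $X$, write $m_k=E[X\mid Z=z_k]$. Then $E[X\mid Z]=m_0+\sum_{k=1}^K(m_k-m_{k-1})T_k$, and therefore

$$\operatorname{Cov}(X,g(Z))=\sum_{k=1}^K(m_k-m_{k-1})\,c_k.\tag{6}$$

For $X=D$, the $k$th increment is $p_k$. For $X=Y$, it is $p_k\alpha_{z_k,z_{k-1}}$ when $p_k>0$, by (2). When $p_k=0$, the variables $D(z_k)$ and $D(z_{k-1})$ are ordered and have equal means, so they agree almost surely. By Condition 1 the increment for $Y$ is then $E[Y(D(z_k))]-E[Y(D(z_{k-1}))]=0$. Dividing the two instances of (6), as Condition 3(ii) permits, gives the stated formula with weights that sum to one.

If $p_k>0$, Condition 3(i) gives $g(z_l)\ge g(z_j)$ for all $l\ge k>j$. Hence

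$$c_k=\Pr(T_k=1)\Pr(T_k=0)\,\big(E[g(Z)\mid T_k=1]-E[g(Z)\mid T_k=0]\big)\ge0.$$

Thus every product $p_kc_k$ is nonnegative, and so is every weight. *Q.E.D.*
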